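# Safe near-optimal control of unknown continuous-time linear systems without memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning controllers store weights or model estimates so that they can adapt to an unknown plant. We show that, for noise-free continuous-time systems, this storage can be removed in all but three cases of low dimension. We consider the linear quadratic regulator with a compact convex state constraint and a known input matrix. The system matrix is known only to lie in a compact set of controllable, detectable plants. Input bounds are allowed if they exceed the drift in the actuated coordinates. If there are at least two inputs or at least four states, a single smooth memoryless feedback $u=\kappa(t,x)$ meets the constraints at all times and comes within any prescribed $\varepsilon$ of the constrained optimal cost of the true plant. This holds on any prescribed compact set of plants and interior feasible initial states. The statement fails for single-input systems of order one and two, and it fails for time-invariant feedback. The single-input case of order three remains open. One scalar controller state suffices in every dimension.

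## I. Introduction

Reinforcement learning for constrained control asks for a controller that does not know the plant, never violates the constraints, and performs almost as well as the best controller designed with the model. Bandyopadhyay and Bhasin [1] pursue this goal for continuous-time linear systems while avoiding system identification. They combine Q-learning [2] with a barrier constraint. The resulting Lagrange multiplier depends on the unknown plant, so they replace it by a constant and obtain a safeguarding term of the kind introduced in [3]. This term needs neither a model nor memory. They note that it causes an optimality gap, and they leave a dynamic multiplier and input constraints to future work.

Their design raises a basic question. How much must be lost when a model-dependent control law is replaced by a fixed function of the present measurement? One expects a definite loss, because such a function gives all plants the same input at the same time and state, whereas their optimal inputs differ.

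Existing performance guarantees rely on memory. Safe learning methods for the discrete-time constrained regulator estimate a model from stored data [4]–[6]. The closest result in continuous time is due to Miller [7], following Luo and Miller [8]. It gives near-optimal LQR performance on a compact set of plants, without constraints, through a periodic controller that estimates the optimal input, stores it and then applies it. For memoryless time-varying feedback, Ho-Mock-Qai and Dayawansa [9] prove simultaneous asymptotic stabilization of finite families of linear systems. Stabilization alone gives neither the prescribed constraints nor near-optimal cost.

### A. Contributions

1. Under Assumptions 1 and 2 below, the loss can be made arbitrarily small when there are at least two inputs or at least four states (Theorem 2). The benchmark is the infinite-horizon constrained optimum of the true plant, including its control energy. There is no learning period and no exceptional subset of the prescribed initial states.

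2. This follows from an emulation theorem (Theorem 1). One memoryless law reproduces, in $L^1$, the *input signal* of any continuous bounded model-dependent feedback. With at least two inputs, this holds for compact families of smooth accessible nonlinear plants, provided the feedback depends on the drift only through its derivatives at the current state.

3. A positive loss can be unavoidable with one input and at most two states, or with time-invariant feedback (Theorem 3). One counterexample consists of the plant simulated in [1] and a second plant that differs from it in one entry.

These are existence results for exact state measurements. We do not bound the complexity of the law.

The proof uses the Lie saturation technique of Jurdjevic and Kupka [10]. Generating functions of an unknown parameter by Lie brackets is an idea from ensemble control [11], [12]. Using the plant state to carry information goes back to Witsenhausen [13], and computing in a register with unknown contents is in the spirit of Ben-Or and Cleve [14]. Bracket constructions normally approximate trajectories at the price of large oscillating inputs. Here they use bounded inputs for a vanishing fraction of the time, and a separate mechanism turns their output into the desired input signal.

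### B. Notation

We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|$ for the Euclidean ones. The coordinate vectors of $\mathbb R^m$ are $e_j$. The flow of a vector field $X$ is $e^{sX}$, and $\Psi_*X$ is its push-forward by a diffeomorphism $\Psi$. We put $a_+=\max(a,0)$.

## II. Problem Formulation and Preliminaries

Consider the system
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
where $B$ is known and has rank $m$. The cost and the constraints are
$$J=\frac12\int_0^\infty \big(x^\top Mx+u^\top Ru\big)\,dt,\qquad x(t)\in\mathcal S,\quad |u(t)|\le\bar u, \tag{2}$$
with $M\succcurlyeq0$, $R\succ0$ and $\bar u\in(0,\infty]$. We fix linear coordinates $x=(z,w)\in\mathbb R^{n-m}\times\mathbb R^m$ in which $B=[0;I_m]$. Then $\dot w=g(x)+u$, where $g(x)$ consists of the last $m$ entries of $Ax$.

**Assumption 1.** The unknown matrix $A$ lies in a known compact set $\mathcal A$. For each $A\in\mathcal A$, the pair $(A,B)$ is controllable and $(\sqrt M,A)$ is detectable. The set $\mathcal S$ is compact and convex, and $0\in\operatorname{Int}\mathcal S$.

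**Assumption 2.** $|g(x)|<\bar u$ for all $A\in\mathcal A$ and $x\in\mathcal S$.

Assumption 2 is vacuous when the input is unconstrained, as in [1]. We do not assume that $\mathcal S$ is controlled invariant, or that a barrier function or a stabilizing gain is known.

### A. Constrained optimal control

Let $J_A^*(x_0)$ be the infimum of $J$ over all measurable inputs that satisfy the constraints in (2) from $x(0)=x_0$. Define
$$\mathcal K_A=\{x_0:J_A^*(x_0)<\infty\}.$$
Outside $\mathcal K_A$, the problem has no solution even when $A$ is known.

We use four standard facts.

- The function $J_A^*$ is convex, so it is continuous on $\operatorname{Int}\mathcal K_A$.
- It is jointly lower semicontinuous in $(A,x_0)$. Indeed, inputs of bounded cost have a weakly convergent subsequence in $L^2$, the states then converge pointwise, the constraints pass to the limit, and the cost is lower semicontinuous.
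- By detectability, finite cost implies $x\in L^2$ and $x(t)\to0$.
- By continuity of the controllability Gramian, every $x$ can be steered to $0$ in unit time with state and input bounded by $C|x|$, uniformly on $\mathcal A$. In particular, one ball about the origin lies in every $\operatorname{Int}\mathcal K_A$.

### B. Memoryless laws

**Definition 1.** A *memoryless law*, or simply a *law*, is a function $\kappa(t,x)$ that is measurable in $t$ and, on each compact set of $(t,x)$, is bounded and uniformly Lipschitz in $x$. It may depend on the family of plants, but not on the true plant.

Laws on consecutive time intervals can be concatenated.

### C. Nonlinear families

The construction applies to the more general plants
$$\dot z=f_z(x),\qquad \dot w=g(x)+u,\qquad f=(f_z,g)\in\mathcal F. \tag{3}$$

**Assumption 3.** The set $\mathcal S$ is compact, and $\mathcal F$ is compact in $C^\infty(\mathbb R^n;\mathbb R^n)$. For each $f\in\mathcal F$, the Lie algebra generated by $f$ and the columns of $B$ has rank $n$ on $\mathcal S$. A finite input level $c$ is given with
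$$\gamma:=c-\max_{\mathcal F\times\mathcal S}|g|>0.$$

For linear plants the rank condition follows from controllability. Put $\Omega=\mathcal F\times\mathcal S$.

**Definition 2.** A function $\varphi$ on $\Omega$ is *local* if $\varphi(f,x)=\varphi(\tilde f,x)$ whenever $f$ and $\tilde f$ have the same Taylor series at $x$. It is *$z$-local* if this equality holds whenever $f_z$ and $\tilde f_z$ have the same Taylor series at $x$.

For analytic families, and in particular for linear ones, every function is local.

## III. Safe Control Without Memory

We first show that a law can displace $w$ by a tiny amount that is a prescribed function of the unknown plant. We then use these displacements to sort trajectories onto thin moving layers, on which each plant receives the input it needs.

In Sections III-A to III-C, Assumption 3 holds and all laws satisfy $|\kappa|\le c$. Statements about trajectories concern all $f\in\mathcal F$ and all closed-loop trajectories that remain in $\mathcal S$ during the interval in question. Along these, $|\dot w|\le2c$ and $\dot x$ is uniformly bounded.

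### A. Plant-dependent displacements

**Lemma 1.** Let $r(t,x)\in\mathbb R^m$ be smooth, let $\theta=w-r$, and apply $u_j=-c\sin(\theta_j/\rho)$ with $\rho>0$. If $|\frac{d}{dt}r(t,x(t))|<\gamma$ along a trajectory, then $|\theta(t)-\theta(0)|\le2\pi\rho$.

*Proof.* We have $\dot\theta_j<0$ on the levels $\rho(\pi/2+2\pi\mathbb Z)$ and $\dot\theta_j>0$ on the levels $\rho(-\pi/2+2\pi\mathbb Z)$. So $\theta_j$ cannot cross the former upward or the latter downward. ∎

We work at a small scale $\eta$, write $\xi=w/\eta$, and always take $\rho=\eta^2$. The choice $r=0$ is called a *hold*. It changes $\xi$ by $O(\eta)$.

**Definition 3.** Let $\Phi_{f,x}(\xi)$ be continuous on $\Omega\times\mathbb R^m$, with $\Phi_{f,x}(\xi)-\xi$ being $2\pi$-periodic in each $\xi_j$. We call $\Phi$ *realizable* if, for all $\mu,h>0$ and all sufficiently small $\eta$, there is a law on $[0,h]$ whose trajectories satisfy
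$$\big|\xi(h)-\Phi_{f,x(0)}(\xi(0))\big|\le\mu .$$

It suffices to achieve this on a shorter interval, since a hold can be appended. Uniform limits of realizable maps are realizable. So are compositions, because the maps are uniformly continuous and $x$ changes by $O(h)$.

A *field* is a vector field $X_{f,x}(\xi)$ that is $2\pi$-periodic in each $\xi_j$ and is continuous on $\Omega\times\mathbb R^m$ together with all its $\xi$-derivatives. Let $\mathcal L$ be the set of fields $X$ for which $e^{sX}$ is realizable for every $s\ge0$.

**Lemma 2.**

(i) $\mathcal L$ is a convex cone and contains every field that is a uniform limit of its elements.

(ii) If $\pm X,Y\in\mathcal L$, then $(e^X)_*Y\in\mathcal L$. If also $-Y\in\mathcal L$, then $\pm[X,Y]\in\mathcal L$.

(iii) $\mathcal L$ contains the $\xi$-independent field $g(x)$, and every smooth field $X(x,\xi)$ that does not depend on $f$.

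*Proof.* Part (i) follows from the Trotter product formula and Gronwall's inequality.

For (ii), the flow of $(e^X)_*Y$ is $e^X\circ e^{sY}\circ e^{-X}$. Up to sign, the bracket is the uniform limit of $((e^{sX})_*Y-Y)/s$ as $s\to0$.

For (iii), applying $u=0$ for time $s\eta$ changes $\xi$ by $sg(x(0))+O(\eta)$, so $g\in\mathcal L$. For $X(x,\xi)$, it suffices by composition to treat small $s$. Write $e^{-sX}(\xi)=\xi-Y(x,\xi)$, where $|\partial_\xi Y|\le\gamma/(4c)$ for $x\in\mathcal S$. Apply Lemma 1 with
$$r=(t/h)\,\eta\,Y(x,w/\eta).$$
Its derivative along trajectories is at most $\gamma/2+O(\eta+\eta/h)$, which is less than $\gamma$ for small $\eta$. Hence
$$\xi(h)-Y(x(h),\xi(h))=\xi(0)+O(\eta).$$
Since $x(h)=x(0)+O(h)$, this realizes $e^{sX}$. ∎

Call $\varphi\in C(\Omega)$ *readable* if $\pm\varphi e_j\in\mathcal L$ for every $j$, and let $\mathcal R$ be the set of readable functions. By Lemma 2(i), translation by any vector with readable entries is realizable.

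**Lemma 3.** Every continuous $z$-local function is readable. If the entries of $g$ are readable, then every continuous local function is readable.

*Proof.* By Lemma 2, $\mathcal R$ is a closed linear space that contains the constants and the coordinates of $x$.

*Step 1: $\mathcal R$ is an algebra.* Let $\varphi\in\mathcal R$. Pushing forward by the translation $\varphi e_j$ gives $\pm\sin(\xi_j-\varphi)e_j\in\mathcal L$. Moreover,
$$\big[\sin(\xi_j-\varphi)e_j,\ \cos(\xi_j)e_j\big]=-\cos(\varphi)\,e_j .$$
Thus $\cos\varphi\in\mathcal R$, and so $\varphi^2=\lim_{s\to0}2(1-\cos s\varphi)/s^2$ belongs to $\mathcal R$. Polarization gives all products.

*Step 2: differentiation.* Put $L_0=f_z\cdot\nabla_z$ and $L_i=\partial/\partial w_i$ for $1\le i\le m$. Let $\varphi\in\mathcal R$ be the restriction of a function that is continuous on $\mathcal F\times\mathbb R^n$ together with all its $x$-derivatives. Fix $j$, $s\in\mathbb R$ and $v\in\mathbb R^m$ with $|v|<\gamma$. Concatenate four operations:

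1. Realize the translation by $-s\varphi e_j/h$ in time $h^2$.
2. Apply Lemma 1 with $r=vt$ for time $h$.
3. Realize the translation by $s\varphi e_j/h$ in time $h^2$.
4. Apply Lemma 1 with $r=-vt$ for time $h$.

The changes of $w$ in operations 2 and 4 cancel up to $O(\eta^2)$. Operation 3 starts at
$$x(0)+h\,(f_z(x(0)),v)+O(h^2+\eta^2).$$
The net change of $\xi$ is therefore $s(L_0\varphi+\sum_iv_iL_i\varphi)e_j+O(h)$, plus errors that can be made arbitrarily small for fixed $h$ once $\eta$ is small. Letting $h\to0$ and varying $v$, we obtain $L_i\varphi\in\mathcal R$ for $0\le i\le m$.

*Step 3: separation.* Suppose that $\mathcal R$ does not separate $(f,x)$ from $(\tilde f,\tilde x)$. Then $x=\tilde x$. The rank condition also holds for $L_0,\dots,L_m$, because $f=L_0+\sum_i g_iL_i$.

Choose $Y_1,\dots,Y_n$ among these fields and their iterated brackets so that they are independent at $x$ for the plant $f$. Set
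$$E(s)=e^{s_nY_n}\circ\dots\circ e^{s_1Y_1}(x).$$
Define $\tilde E$ by the same brackets for $\tilde f$.

The derivatives of $\varphi\circ E$ at $0$ are the numbers $Y_1^{k_1}\cdots Y_n^{k_n}\varphi(x)$. They are linear combinations of terms $L_{i_1}\cdots L_{i_k}\varphi(x)$, with coefficients that do not depend on the plant. Apply Step 2 repeatedly to the coordinates of $x$ and to the entries of $f_z=L_0z$. It follows that $E$ and $\tilde E$ have the same Taylor series, and so do $f_z\circ E$ and $\tilde f_z\circ\tilde E$.

Since $DE(0)$ is invertible, $f_z$ and $\tilde f_z$ have the same Taylor series at $x$. If $g$ is readable, the same argument applies to $g$. By the Stone–Weierstrass theorem, $\mathcal R$ contains every continuous function that takes equal values at all pairs of points not separated by $\mathcal R$. This proves both claims. ∎

### B. From displacements to input signals

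**Definition 4.** A continuous feedback $K:\mathcal F\times[0,T]\times\mathcal S\to[-c,c]^m$ is *emulable* if, for every $\varepsilon>0$, there is a law with $|\kappa|\le c$ such that
$$\int_0^{T'}\big|\kappa(t,x(t))-K(f,t,x(t))\big|\,dt\le\varepsilon \tag{4}$$
for every $f\in\mathcal F$, every $T'\le T$ and every trajectory of that law that stays in $\mathcal S$ on $[0,T']$.

**Lemma 4.** Put $V=g+K$. If each entry of $V(\cdot,t,\cdot)$ is readable for every $t$, then $K$ is emulable.

The law will push each $w_j$ downward, except in thin moving layers, which push it upward. Faster layers are thinner. At frequent instants $w_j$ is displaced downward by an amount that encodes $V_j$. The state falls through the layers that move too fast for its plant and is carried by the others.

*Proof.* Fix $\alpha\in(0,c/4)$. Divide $[0,T]$ into blocks of equal length $\Delta\le\alpha$. Take $\Delta$ so small that, along every trajectory and on every block starting at a time $t_0$, both $V(f,t,x(t))$ and $V(f,t_0,x(t))$ stay within $\alpha$ of $V(f,t_0,x(t_0))$.

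We construct the law on one block. An integer $N$ will be chosen large, and then $\eta$ will be chosen small.

*Step 1: the law.* Divide the block into $N$ equal cycles. Each cycle consists of a *window* of length $\Delta/N^2$ followed by a *transport phase*. In each window, realize the translation
$$\xi\mapsto\xi+V(f,t_0,x)-4c\,(1,\dots,1)^\top$$
with error at most $\alpha$.

Let $\sigma(t)$ be the transport time that has elapsed in the block. A *track* of speed $v$ is a function
$$\ell(t)=v\sigma(t)+k\alpha\Delta,\qquad v\in\alpha\mathbb Z\cap[-3c,3c],\quad k\in\mathbb Z .$$
Tracks stand still during windows.

Put $b_v=4c-v\in[c,7c]$. Choose a smooth $\chi_v:\mathbb R\to[0,1]$ that equals $1$ on $[-b_v,0]$ and vanishes outside $(-b_v-\alpha,\alpha)$. During transport phases, apply
$$u_j=-c+2c\max_{\ell}\chi_v\!\left(\frac{w_j-\ell(t)}{\eta}\right), \tag{5}$$
where $v$ is the speed of $\ell$.

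Fix a trajectory and an index $j$, and let $\bar V=V_j(f,t_0,x(t_0))\in[-2c,2c]$. Since $|K|\le c$, throughout the block we have
$$g_j-c\le\bar V+\alpha,\qquad g_j+c\ge\bar V-\alpha . \tag{6}$$
For a given track put $y=(w_j-\ell)/\eta$. Its *layer* is the set where $-b_v-\alpha\le y\le\alpha$. Each window decreases $y$ by an amount $d$ with
$$|d-(4c-\bar V)|\le2\alpha,\qquad\text{so that } d>0. \tag{7}$$

*Step 2: a lower bound on the mean velocity.* Choose a track with $\bar V-3\alpha\le v\le\bar V-2\alpha$ and $0\le w_j(t_0)-\ell(t_0)\le\alpha\Delta$.

Suppose that $y\ge0$ at the start of a cycle. By (7), $y\ge-b_v$ after the window. During transport, whenever $y\in[-b_v,0]$, we have $u_j=c$, and (6) gives $\eta\dot y\ge\alpha$. Hence $y\ge0$ after a time of at most $7c\eta/\alpha$, and this persists for the rest of the phase.

For small $\eta$, induction gives $y\ge0$ at the end of the block. The total transport time is $\Delta-\Delta/N$. Integrating over the block, we obtain
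$$\int(\dot w_j-\bar V)\,dt\ge-4\alpha\Delta-3c\Delta/N. \tag{8}$$

*Step 3: fast layers are rarely visited.* Only the tracks that come within distance $1$ of the range of $w_j$ on $\mathcal S$, for some $\sigma\in[0,\Delta]$, can matter. Their number $N_0$ does not depend on $N$ or $\eta$.

For small $\eta$, distinct layers of equal speed are disjoint. Two layers of different speeds can meet only during a $\sigma$-interval of length $16c\eta/\alpha$, and hence in at most two phases. Call a phase *clean* if the $N_0$ layers are pairwise disjoint throughout it. At most $N_0^2$ phases are not clean.

Call a track *fast* if $v\ge\bar V+4\alpha$. In a clean phase, $u_j=-c$ at both edges of its layer, so (6) gives $\eta\dot y\le-3\alpha$ there. Neither edge can be crossed upward.

If the trajectory visits the interior of this layer in a clean phase, then $y\le\alpha$ at the end of that phase. By (7), the next window has $d\ge b_v+2\alpha$, and it leaves $y\le-b_v-\alpha$. This inequality persists through the following transport phases for as long as they are clean.

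So the interior of each fast layer is visited in at most one phase of each run of consecutive clean phases. Call a phase *good* if it is clean and the trajectory visits the interior of no fast layer during it. All but at most
$$N_1=N_0^2+N_0(N_0^2+1)$$
phases are good.

*Step 4: an upper bound on the velocity.* Consider a good phase. Outside the interiors of the layers, $\dot w_j=g_j-c\le\bar V+\alpha$. Inside a layer that is not fast,
$$(\dot w_j-\bar V)_+\le4\alpha+|\eta\dot y|,\qquad \eta\dot y=g_j-c-v+2c\chi_v(y).$$
Let $I$ be the indicator of $(-b_v-\alpha,\alpha)$, and let $G_0$ and $G_1$ be bounded primitives of $I$ and $\chi_v$. Over the phase,
$$\int I(y)(\eta\dot y)^2dt=\eta\int(g_j-c-v)\,\frac{d}{dt}G_0(y)\,dt+2c\eta\int\frac{d}{dt}G_1(y)\,dt .$$
The function $g_j(x(t))$ is Lipschitz in $t$, uniformly in $\eta$. Integration by parts therefore shows that the right side is $O(\eta)$.

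Apply the Cauchy–Schwarz inequality and sum over the layers and the good phases. In the windows and the remaining phases, use $|\dot w_j-\bar V|\le4c$. For fixed $N$, this gives
$$\int(\dot w_j-\bar V)_+\,dt\le4\alpha\Delta+4c(N_1+1)\Delta/N+O(\sqrt\eta). \tag{9}$$

*Step 5: conclusion.* Since $|a|=2a_+-a$, inequalities (8) and (9) give $\int|\dot w_j-\bar V|\,dt\le13\alpha\Delta$ when $N$ is large and $\eta$ is small. These choices are uniform over plants and trajectories.

Now $u_j-K_j=\dot w_j-V_j$, so $\int|u_j-K_j|\,dt\le14\alpha\Delta$ on the block. An incomplete last block contributes at most $2c\Delta$ to (4). The left side of (4) is thus at most $(14mT+2c)\alpha$, and $\alpha$ is arbitrary. ∎

### C. Reading the actuated drift

It remains to show that $g$ is readable. Switching off the input adds a positive multiple of $g$ to $w$. The difficulty is to obtain a negative multiple.

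**Lemma 5.** If $m\ge2$, the entries of $g$ are readable.

*Proof.* Let $b\in\mathcal L$ be independent of $\xi$, and let $i\ne j$. We claim that $\pm b_ie_j\in\mathcal L$.

Let $a$ be the time-one map of the scalar equation $\dot y=\sin y$. For $\lambda\in\mathbb R$, define $\xi=\Psi(y)$ by
$$\xi_i=a(y_i),\qquad \xi_j=y_j+\lambda\,(a(y_i)-y_i),$$
with the other coordinates unchanged. This map is a composition of two flows of fields that do not depend on $f$. Hence $\Psi_*b\in\mathcal L$, where
$$(\Psi_*b)(\Psi(y))=b+(a'(y_i)-1)\,b_i\,(e_i+\lambda e_j).$$

All translates of this field in $\xi_i$ lie in $\mathcal L$, and so does their average. Since $d\xi_i=a'(y_i)\,dy_i$, the average is
$$b+\beta\, b_i(e_i+\lambda e_j),\qquad \beta=\frac1{2\pi}\int_0^{2\pi}a'(y)^2\,dy-1>0 .$$
Divide by $\beta|\lambda|$ and let $\lambda\to\pm\infty$. This proves the claim.

Taking $b=g$ gives $\pm g_ie_j\in\mathcal L$ for all $j\ne i$. Applying the claim to $b=g_ie_j$, with the two indices exchanged, gives $\pm g_ie_i\in\mathcal L$. ∎

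With one input, a linear function of the state can replace the second actuated coordinate.

**Lemma 6.** If $m=1$, $n\ge4$ and the plants are linear and controllable, then $g$ is readable.

*Proof.* We must show that $-g\in\mathcal L$. Let $A^0$ be $A$ with its last row replaced by zero. Then $\dot x=A^0x+B\dot w$, and $(A^0,B)$ is controllable.

*Step 1: available motions.* A *commanded motion* is one of the form $\dot w=V(A^0,t,x)$, where $V$ is continuous, uniformly Lipschitz in $x$, and bounded by $\gamma$. Such a $V$ is $z$-local, and $|V-g|\le c$ on $\mathcal S$. By Lemmas 3 and 4 and Gronwall's inequality, a law reproduces this motion to any accuracy.

A *free motion* is one with $u=0$. We may use any finite sequence of commanded and free motions, choosing the accuracy of the reproduction after $\eta$.

*Step 2: a second coordinate.* Let $q(s)=\frac83s(s-1)(s-2)$. It vanishes at $0,1,2$, and $q(\frac12)=1$, $q(\frac32)=-1$. For small $h$, define a row vector $k$ by
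$$k(-A^0)^iB=h^{-i}q^{(i)}(0),\qquad 0\le i\le n-1 .$$
It depends continuously on $A^0$, and $|k|=O(h^{-3})$. Since $n\ge4$, Taylor's theorem gives $ke^{-A^0t}B=q(t/h)+O(h)$ on $[0,3h]$. The variable $\vartheta=ke^{-A^0t}x/\eta$ therefore satisfies
$$\dot\vartheta=\big(q(t/h)+O(h)\big)\,\dot\xi . \tag{10}$$

We act for durations $O(\eta)$ at the times $sh$, where $s\in\{0,\frac12,1,\frac32,2\}$, and command $\dot w=0$ in between. Put $Z_s=q(s)\partial_\vartheta+\partial_\xi$. By (10), as $\eta\to0$ and then $h\to0$, the following actions on $(\vartheta,\xi)$ are obtained uniformly.

- A free motion of duration $\tau\eta$ gives the time-$\tau$ flow of $gZ_s$, where $g=g(x(0))$.
- Let $\psi(t,\vartheta)$ be smooth and $2\pi$-periodic in $\vartheta$. Starting at time $t_*$, command $V=\lambda^{-1}\psi\big((t-t_*)/(\lambda\eta),\vartheta\big)$ for duration $\lambda\eta$, with $\lambda$ fixed so that $|V|\le\gamma$. This gives the time-one map of $\psi Z_s$.

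At $s=0,1,2$, we thus obtain every shear $\xi\mapsto\xi+H(\vartheta)$ with $H$ smooth and $2\pi$-periodic.

At $s=\frac12,\frac32$, the actions preserve $\xi-q(s)\vartheta$. They can impose on $\vartheta$ any smooth increasing diffeomorphism that commutes with the shift by $2\pi$. Given a smooth positive $2\pi$-periodic $\psi(\vartheta)$, conjugate a free motion by the diffeomorphism whose derivative is proportional to $1/\psi$. This gives the flow of $g\psi(\vartheta)Z_s$ for any positive time.

*Step 3: reversing the sign.* Define
$$H_1=-\sin2\vartheta-8\sin\vartheta,\qquad H_2=\sin2\vartheta-8\sin\vartheta,$$
$$\psi_1=\frac{1-\frac34\cos\vartheta}{2+4\cos^2\vartheta},\qquad \psi_2=\frac{1+\frac34\cos\vartheta}{2+4\cos^2\vartheta}.$$
At the five successive times, apply

1. the shear by $H_1$;
2. the time-$\tau$ flow of $g\psi_1Z_{1/2}$;
3. the shear by $H_2-H_1$;
4. the time-$\tau$ flow of $g\psi_2Z_{3/2}$;
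5. the shear by $-H_2$.

For every initial $\vartheta$, the net change of $\xi$ is
$$\tau g\big[\psi_1(1-H_1')+\psi_2(1+H_2')\big]+O(\tau^2).$$
Writing $C=\cos\vartheta$, the bracket equals
$$\frac{(1-\frac34C)(4C^2-1+8C)+(1+\frac34C)(4C^2-1-8C)}{2+4C^2}=-1 .$$

Given $a\ge0$, repeat the whole procedure $N$ times with $\tau=a/N$. The total change is $-ag+O(1/N)$. Choosing $N$ large, then $h$ small, and then $\eta$ small realizes the translation by $-ag$. ∎

**Theorem 1 (Emulation).** Let Assumption 3 hold. Suppose that $m\ge2$, or that the plants are linear and controllable with $n\ge4$. Then every continuous $K:\mathcal F\times[0,T]\times\mathcal S\to[-c,c]^m$ that is local for each $t$ is emulable. For linear families, locality is automatic.

*Proof.* By Lemma 5 or Lemma 6, the entries of $g$ are readable. By Lemma 3, so are those of the local function $g+K$. Lemma 4 now applies. ∎

**Remark 1.** All plants do receive the same input at the same $(t,x)$. This is compatible with (4) because plants that need different inputs spend almost all their time in different layers.

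### D. Safety and optimality analysis

We return to the linear problem. Let $J_T$ denote the cost (2) restricted to $[0,T]$, and let
$$\mathcal P\subset\{(A,x_0):A\in\mathcal A,\ x_0\in\operatorname{Int}\mathcal K_A\}\quad\text{be compact}. \tag{11}$$
We first construct a regular model-dependent feedback to emulate.

**Lemma 7.** Let Assumptions 1 and 2 hold, and let $\varepsilon,r>0$. There exist $T>0$, $\lambda\in(0,1)$, a finite $c$ with $\max_{\mathcal A\times\mathcal S}|g|<c\le\bar u$, and a continuous feedback $K(A,t,x)\in[-c,c]^m$, uniformly Lipschitz in $x$, with the following property. For every $(A,x_0)\in\mathcal P$, its trajectory satisfies
$$x(t)\in\lambda\mathcal S\ \text{ on }[0,T],\qquad \|x(T)\|\le r,\qquad J_T\le J_A^*(x_0)+\varepsilon .$$

*Proof.* *Step 1: open-loop inputs.* Fix $(A,x_0)\in\mathcal P$. For $\theta<1$ close to $1$, we have $J_A^*(x_0/\theta)<J_A^*(x_0)+\varepsilon/2$. Multiply a nearly optimal input and trajectory from $x_0/\theta$ by $\theta$. This gives an admissible trajectory from $x_0$ that stays in $\theta\mathcal S$, costs less than $J_A^*(x_0)+\varepsilon/2$, and tends to $0$.

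Stop this input at a large time. If $\bar u=\infty$, also clip it at a large finite level. Apply the resulting input to any nearby pair $(A',x_0')\in\mathcal P$, and then steer the small remaining state to $0$ in unit time.

On a sufficiently small neighborhood, these inputs are admissible and the trajectories stay in $\frac{1+\theta}{2}\mathcal S$. Their costs are below $J_A^*(x_0)+3\varepsilon/4$, and hence below $J_{A'}^*(x_0')+\varepsilon$ by lower semicontinuity.

Take a finite cover of $\mathcal P$ and extend the inputs by zero. We obtain common constants $T$, $c$ and $\theta<1$ such that each pair in $\mathcal P$ has an input with
$$|u|\le c,\qquad x(t)\in\theta\mathcal S,\qquad x(T)=0,\qquad J_T\le J_A^*(x_0)+\varepsilon . \tag{12}$$
By Assumption 2, we may enlarge $c$ so that $\max|g|<c\le\bar u$.

*Step 2: feedback.* For $\Lambda>0$ and initial data $(t,x)$, minimize
$$\int_t^T\Big(\tfrac12x^\top Mx+\tfrac12u^\top Ru+\Lambda\operatorname{dist}(x,\theta\mathcal S)^2\Big)d\tau+\Lambda\|x(T)\|^2$$
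over inputs with $|u|\le c$, where the distance is Euclidean.

This functional is uniformly strongly convex in $u\in L^2$. Its gradient is Lipschitz in $(x,u)$ and continuous in $(A,t)$. The unique minimizer, extended by zero before $t$, is therefore continuous in $(A,t,x)$ and uniformly Lipschitz in $x$ as an element of $L^2(0,T)$. The initial value of the costate $p$ has the same properties.

The optimality condition reads
$$u(\tau)=\arg\min_{|v|\le c}\big(\tfrac12v^\top Rv+p(\tau)^\top Bv\big),$$
and the right side is a Lipschitz function of $p(\tau)$. Define $K(A,t,x)=u(t)$. By the principle of optimality, the trajectories of $K$ are the minimizing trajectories.

Comparison with (12) shows that the penalized cost on $\mathcal P$ is at most $J_A^*(x_0)+\varepsilon$, and that it is bounded uniformly on $\mathcal P$ and in $\Lambda$. The trajectories are Lipschitz in time, uniformly in $\Lambda$. Hence $\sup_t\operatorname{dist}(x(t),\theta\mathcal S)$ and $\|x(T)\|$ tend to $0$ uniformly as $\Lambda\to\infty$. Take $\lambda\in(\theta,1)$ and $\Lambda$ large. ∎

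**Theorem 2 (Safe near-optimal control).** Let Assumptions 1 and 2 hold, let $\mathcal P$ satisfy (11), and let $\varepsilon>0$.

(a) If $m\ge2$ or $n\ge4$, there is a $C^\infty$ memoryless law $\kappa$ on $[0,\infty)\times\mathbb R^n$, with $|\kappa|\le\bar u$, such that for every $(A,x_0)\in\mathcal P$,
$$x(t)\in\mathcal S\ \text{ for all }t\ge0,\qquad x(t)\to0,\qquad J\le J_A^*(x_0)+\varepsilon . \tag{13}$$

(b) For all $n$ and $m$, the input bound and (13) are achieved by a smooth controller with one scalar state,
$$u=\kappa(t,x,\nu),\qquad \dot\nu=\kappa_\nu(t,x,\nu),\qquad \nu(0)=0 .$$

(c) For all $n$ and $m$, if $\bar u=\infty$, a smooth memoryless law achieves the first two properties in (13).

*Proof.* (a) *Finite horizon.* Take $K$ from Lemma 7 and emulate it by Theorem 1 with tolerance $\delta$. Let $x_K$ be the trajectory of $K$ from the same initial state. Until the actual trajectory first reaches $\partial\mathcal S$, Gronwall's inequality gives $|x-x_K|\le C\delta$.

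The set $\lambda\mathcal S$ has positive distance from $\partial\mathcal S$. So, for small $\delta$, the trajectory stays uniformly away from $\partial\mathcal S$ on $[0,T]$. The two inputs are bounded by $c$ and differ by $O(\delta)$ in $L^1$. Their costs therefore differ by $O(\delta)$.

Now set the law to zero near $t=0$ and $t=T$, and mollify it. This preserves the input bound and changes the law arbitrarily little in $L^1(0,T;C(\mathcal S))$. The original law is Lipschitz in $x$ on $\mathcal S$, so the trajectories and costs also change arbitrarily little.

We have proved the following finite-horizon statement. Given $\mathcal P$, a ball about the origin and a cost tolerance, some smooth law on a finite interval steers all pairs in $\mathcal P$ into that ball, within the constraints and the tolerance. The law vanishes near both ends of the interval.

*Infinite horizon.* Let $\mathcal B$ be a closed ball about the origin that lies in every $\operatorname{Int}\mathcal K_A$. Apply the finite-horizon statement to $\mathcal A\times\mathcal B$. It gives a law $\kappa_1$ that takes $\mathcal B$ into $\frac12\mathcal B$ within the constraints, at a cost bounded by a constant $C_1$.

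For $0<s\le1$, linearity shows that $s\kappa_1(t,x/s)$ takes $s\mathcal B$ into $\frac s2\mathcal B$. Its trajectories stay in $s\mathcal S\subset\mathcal S$ and cost at most $s^2C_1$.

Choose $s$ with $\frac43s^2C_1\le\varepsilon/2$. First steer $\mathcal P$ into $s\mathcal B$ at a cost of at most $J_A^*(x_0)+\varepsilon/2$. Then apply the rescaled copies of $\kappa_1$ with scales $s,s/2,s/4,\dots$. The concatenated law is smooth and satisfies (13).

(b) Append the equation $\dot\nu=u_{m+1}$ to (1). Use the constraint set $\mathcal S\times[-1,1]$ and the weights $\operatorname{diag}(M,1)$ and $\operatorname{diag}(R,1)$. The enlarged problem satisfies both assumptions and has at least two inputs. The point $(x_0,0)$ lies in the interior of its feasible set and has optimal cost $J_A^*(x_0)$. Apply (a), and note that $J$ is at most the enlarged cost.

(c) Let $A^0$ be $A$ with its last $m$ rows replaced by zero. The substitution $u\mapsto u+g(x)$ shows that $\mathcal K_A$ is also the feasible set of $A^0$ with state weight $I$. Apply Lemma 7 to the family of matrices $A^0$, and call the resulting feedback $V(A^0,t,x)$.

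This function is $z$-local. By Lemmas 3 and 4, with $c$ large enough, $K=V-g$ is emulable. The proof of (a) now applies without the cost estimate. ∎

**Remark 2.** Part (b) bears on the question in [1] about a dynamic multiplier. One scalar state, with freely designed dynamics and feedback, is enough to make the optimality gap arbitrarily small. No actor or critic weights are needed.

## IV. Counterexamples

The restriction on the dimensions and the dependence on time cannot simply be dropped from Theorem 2(a). Throughout this section $\bar u=\infty$.

**Theorem 3.** In each case below, let $\mathcal B$ be a sufficiently small closed ball about the origin. There is $\varepsilon_0>0$ such that no law of the stated class achieves (13) on $\mathcal A\times\mathcal B$ with $\varepsilon=\varepsilon_0$.

(a) All memoryless laws, for $B=[0;1]$, $M=I$, $R=0.1$, $\mathcal S=\{\|x\|\le1.5\}$ and the two plants
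$$A=\begin{bmatrix}0&1\\1.6&2.8\end{bmatrix},\qquad \tilde A=\begin{bmatrix}0&1\\0&2.8\end{bmatrix}.$$

(b) All memoryless laws, for $n=m=1$, $B=M=R=1$, $\mathcal S=[-1,1]$ and $\mathcal A=\{0,1\}$.

(c) All time-invariant laws, for any $n=m$, with $B=M=R=I$, $\mathcal S=\{\|x\|\le1\}$ and $\mathcal A=\{A:\|A\|\le2\}$.

*Proof.* For small $\mathcal B$, the unconstrained LQR trajectories from $\mathcal B$ stay in $\mathcal S$, so they are optimal. Let $u_A^*$ be the LQR feedback. Completing the square gives, for every trajectory of finite cost,
$$J-J_A^*(x_0)=\frac12\int_0^\infty(u-u_A^*(x))^\top R\,(u-u_A^*(x))\,dt. \tag{14}$$
Suppose that laws exist with arbitrarily small gaps. By (14), their trajectories converge to the LQR trajectories, uniformly for $t\in[0,1]$ and $x_0\in\mathcal B$.

(a) Let $a$ be the lower left entry of the system matrix. The Riccati equation gives the optimal closed loop $\ddot x_1=-\sqrt{a^2+10}\,x_1-k\dot x_1$, with a constant $k$ that depends on the plant.

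Fix $(r,0)\in\operatorname{Int}\mathcal B$ with $r>0$, and let $t_0>0$ be small. Let $p(t)$ be the first coordinate of the optimal trajectory of $A$ that passes through $(r,0)$ at time $t_0$. Let $p_s(t)$ be that of the optimal trajectory of $\tilde A$ that passes through $(r+s,0)$ at time $t_0$. Put $D_s=p_s-p$. Then
$$D_0(t_0)=\dot D_0(t_0)=0,\qquad \ddot D_0(t_0)=\big(\sqrt{12.56}-\sqrt{10}\big)r>0 .$$

For small $t_0$, the functions $p$, $\ddot D_0$ and $\partial_sp_s$ are positive on $[0,2t_0]$. For small $s_0>0$, the initial states with $|s|\le s_0$ lie in $\mathcal B$, and:

- $p>0$ and $D_{s_0}>0$ on $[0,2t_0]$;
- $D_{-s_0}(t_0)<0$;
- $D_s(0)>0$ and $D_s(2t_0)>0$ for $|s|\le s_0$.

Replace all these trajectories by those of one law with a sufficiently small gap, keeping the initial states. The strict inequalities persist. The minimum of $D_s$ over $[0,2t_0]$ is continuous in $s$. It therefore equals zero for some $s$, and it is then attained at an interior time $t_1$.

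At that time $D_s=\dot D_s=0$, so the states $x$ and $\tilde x$ of the two plants coincide. Since $\kappa$ is Lipschitz in the state,
$$\ddot D_s=-1.6\,p+2.8\,\dot D_s+\kappa(t,\tilde x)-\kappa(t,x)<0$$
almost everywhere near $t_1$. This contradicts the minimum at $t_1$.

(b) From $x_0>0$, the optimal trajectories are $e^{-t}x_0$ for $A=0$ and $e^{-\sqrt2t}x_0$ for $A=1$. Under a common law with a small gap, both trajectories are positive on $[0,1]$. The scalar comparison principle then keeps the trajectory for $A=1$ at or above the one for $A=0$. Their limits have the opposite strict order at $t=1$, which is a contradiction.

(c) For $A=0$, the optimal feedback is $-x$. Start from a nonzero point of $\operatorname{Int}\mathcal B$. By (14), a law with a small gap satisfies $\|\kappa(x)+x\|\le\|x\|$ at some nonzero point $x\in\mathcal B$ of the trajectory. The matrix $-\kappa(x)x^\top/\|x\|^2$ then belongs to $\mathcal A$. For that plant, $x$ is a closed-loop equilibrium, so the cost from $x$ is infinite. ∎

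## V. Conclusions

Under Assumptions 1 and 2, one smooth memoryless feedback is safe and arbitrarily close to optimal on any compact set of plants and interior feasible initial states, provided there are at least two inputs or at least four states. This can fail for single-input systems of order at most two. We have not settled the case $(n,m)=(3,1)$, where our near-optimal controller uses one scalar state.

The laws constructed here vary on very fine scales in time and space, and the analysis assumes exact measurements. It remains to determine how the best memoryless gap depends on measurement noise or on a bound for the Lipschitz constant of the law, and whether Assumption 2 can be removed.

## References

[1] S. Bandyopadhyay and S. Bhasin, "Safe Q-learning for continuous-time linear systems," arXiv:2304.13573, 2023.

[2] K. G. Vamvoudakis, "Q-learning for continuous-time linear systems: A model-free infinite horizon optimal control approach," *Systems & Control Letters*, vol. 100, 2017.

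[3] M. H. Cohen and C. Belta, "Safe exploration in model-based reinforcement learning using control barrier functions," *Automatica*, vol. 147, 2023.

[4] S. Dean, S. Tu, N. Matni, and B. Recht, "Safely learning to control the constrained linear quadratic regulator," arXiv:1809.10121, 2018.

[5] B. Schiffer and L. Janson, "Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret," arXiv:2504.18657, 2025.

[6] S. Hutchinson, N. Jiang, and M. Alizadeh, "Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator," arXiv:2604.22158, 2026.

[7] D. E. Miller, "Near optimal LQR performance for a compact set of plants," *IEEE Transactions on Automatic Control*, vol. 51, 2006.

[8] L. Luo and D. Miller, "Near optimal LQR performance for uncertain first order systems," in *Proc. MTNS*, 2002.

[9] B. Ho-Mock-Qai and W. P. Dayawansa, "Simultaneous stabilization of linear and nonlinear systems by means of nonlinear state feedback," *SIAM Journal on Control and Optimization*, vol. 37, 1999.

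[10] V. Jurdjevic and I. Kupka, "Control systems subordinated to a group action: Accessibility," *Journal of Differential Equations*, vol. 39, 1981.

[11] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[12] A. Agrachev, Yu. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," arXiv:1603.07133, 2016.

[13] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM Journal on Control*, vol. 6, 1968.

[14] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM Journal on Computing*, vol. 21, 1992.
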